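# A Short Proof of the Controllability Conditions for Linear Ensembles with Linear Parameter Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the rank conditions of Li and Qi for uniform ensemble controllability of $\dot X=\beta AX+BU$, where $\beta$ ranges over a compact interval $K$. A functional that vanishes on the reachable states is applied to the resolvent of $\beta A$. The rank condition makes the resulting function entire, and Liouville's theorem makes it zero. This proves their theorems for $0\in K$ and for diagonalizable $A$ in full, with complex eigenvalues allowed. It also shows that their condition for Jordan matrices is sufficient. We prove that condition necessary when no two of the segments $\lambda K$, with $\lambda$ an eigenvalue of $A$, meet in exactly one point. An example shows that this proviso cannot be dropped, and we give a corrected criterion that does not need it.

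## I. Introduction

Spin populations, trapped atoms and plants with uncertain parameters all lead to the problem of steering a continuum of systems with one open-loop input. Li and Qi [1] gave rank tests for this problem when the drift is linear in the parameter. Their central result, [1, Theorem 2], concerns a diagonalizable drift whose eigenvalues sweep out overlapping real intervals. Their Theorem 1 treats parameter intervals containing the origin, and their Theorem 3 treats Jordan matrices. (All references to [1] are to the arXiv version.)

The subsequent work has mostly relied on approximation theory. Schönlein and Helmke [2] reproved the first theorem and treated diagonalizable drifts with disjoint spectra, using a result based on Mergelyan's theorem. Dirr and Schönlein [3] decomposed ensembles along disjoint parts of the spectrum, and [4] collects further conditions for the present class. For overlapping real spectra, the construction of auxiliary functions in [1] was replaced in [5] by a reparameterization and a separation of points. The shortest route to the central theorem known to us is that of Miao, Cheng and Li [6]. They turn the reachable span into a module, compute its equivalence classes, and invoke the Stone–Weierstrass theorem for modules. They allow a more general dependence on the parameter, but require a diagonalizable drift whose adjoint preserves the reachable span.

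In this paper, we show that the overlaps need no approximation argument. They are handled by solving one linear equation, (5) below, which works equally for Jordan blocks and complex eigenvalues. Apart from linear algebra and calculus, Theorems 1–3 use only the Hahn–Banach theorem, the identity theorem, Liouville's theorem, and Weierstrass's theorem on an interval.

The ingredients are classical. The dual test for approximate controllability and its resolvent form go back to Fattorini [7] and Triggiani [8]. Cauchy transforms of annihilating measures are standard in rational approximation [9], and Liouville's theorem is used in the same way to show that a vector with empty local spectrum is zero [10]. What we add is the observation that the rank condition of [1] supplies the analytic continuation.

Section II fixes the setting. Section III proves Theorems 1–3, numbered as in [1], and then the corrected Jordan criterion, Theorem 4. Section IV gives examples.

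## II. Preliminaries on Linear Ensemble Systems

Consider the ensemble

$$\frac{d}{dt}X(t,\beta)=\beta AX(t,\beta)+BU(t),\qquad \beta\in K=[\beta_1,\beta_2],\quad \beta_1<\beta_2, \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $U:[0,T]\to\mathbb R^m$ is piecewise continuous. It is *uniformly ensemble controllable*, or briefly *controllable*, if for all $X_0,X_F\in C(K,\mathbb R^n)$ and $\varepsilon>0$ there are $T>0$ and $U$ such that the solution starting at $X_0$ satisfies $\|X(T,\cdot)-X_F\|_\infty<\varepsilon$.

Let $\ell$ be a continuous linear functional on $C(K,\mathbb C^n)$. We apply $\ell$ to a matrix function $F(\beta)$ column by column. Thus $\ell(F)$ is a row vector, and $\ell(FM)=\ell(F)M$ for a constant matrix $M$. We call $\ell$ an *annihilator* of $(A,B)$ if

$$\ell(\beta^kA^kB)=0,\qquad k=0,1,2,\dots$$

**Proposition 1.** *The system (1) is controllable if and only if its only annihilator is $\ell=0$. In that case any $T>0$ can be used.*

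*Proof:* This standard fact is proved in Appendix A. □

**Remark 1.** The condition $\operatorname{rank}(A)=n$ is always necessary. If $yA=0$ for a row vector $y\neq0$, then $\ell(f)=y\,[f(\beta_2)-f(\beta_1)]$ is a nonzero annihilator.

## III. Controllability Conditions

Write $A=PJP^{-1}$, where $J$ is a complex upper triangular Jordan matrix with diagonal entries $\lambda_1,\dots,\lambda_n$. Let $b_1,\dots,b_n$ be the **rows** of $\widetilde B=P^{-1}B$. Replacing $\ell$ by $f\mapsto\ell(Pf)$ identifies the annihilators of $(A,B)$ with those of $(J,\widetilde B)$, so we work with the latter. For $s\in\mathbb C$, define

$$\sigma_i=\lambda_iK,\qquad \chi(s)=\{\,i: s\in\sigma_i\,\}.$$

We call $s$ *regular* if the rows $b_i$, $i\in\chi(s)$, are linearly independent. This includes the case $\chi(s)=\emptyset$.

**Proposition 2.** *If $\operatorname{rank}(A)=n$ and every $s\in\mathbb C$ is regular, then (1) is controllable.*

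*Proof:* Let $\ell$ be an annihilator. On $\Omega=\mathbb C\setminus\bigcup_i\sigma_i$, define the row vector

$$G(z)=\ell\big((zI-\beta J)^{-1}\big).$$

Write $j\preceq i$ if $j\le i$ and both indices lie in the same Jordan block. With $e_j$ the standard basis vectors,

$$G_i(z)=\ell\Big(\sum_{j\preceq i}\frac{\beta^{\,i-j}}{(z-\beta\lambda_i)^{i-j+1}}\,e_j\Big), \tag{2}$$

so each $G_i$ is holomorphic outside its own segment $\sigma_i$. For large $|z|$, the Neumann series gives

$$G(z)=\sum_{k\ge0}z^{-k-1}\,\ell(\beta^kI)J^k. \tag{3}$$

(Step 1) The segments $\sigma_i$ lie on finitely many lines through the origin. The points $z$ off these lines are dense, and each is joined to infinity within $\Omega$ by the ray $\{tz:t\ge1\}$. Hence the open set $\Omega$ is dense and connected. By (3), $G(z)\widetilde B=0$ for large $|z|$, so the identity theorem gives

$$\sum_{i=1}^nG_i(z)\,b_i=0,\qquad z\in\Omega. \tag{4}$$

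(Step 2) Let $s$ be regular and $i\in\chi(s)$. Choose $v\in\mathbb C^m$ with $b_iv=1$ and $b_jv=0$ for the other $j\in\chi(s)$. Multiplying (4) by $v$ gives

$$G_i(z)=-\sum_{j\notin\chi(s)}(b_jv)\,G_j(z),\qquad z\in\Omega. \tag{5}$$

Every $G_j$ with $j\notin\chi(s)$ is holomorphic near $s$. Thus all of $G$ extends holomorphically to a disc about $s$. These extensions agree where the discs overlap, because $\Omega$ is dense.

(Step 3) Since every point is regular, $G$ is entire. It vanishes at infinity, so $G=0$ by Liouville's theorem. As $J$ is invertible, (3) gives $\ell(\beta^kI)=0$ for all $k$. Thus $\ell$ vanishes on all vector polynomials, and $\ell=0$ by Weierstrass's theorem. □

### A. Parameter Intervals Containing the Origin

**Theorem 1.** *Let $0\in K$. The system (1) is controllable if and only if $\operatorname{rank}(A)=\operatorname{rank}(B)=n$.*

*Proof:* (Sufficiency) All $n$ rows $b_i$ are independent, so Proposition 2 applies.

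(Necessity) Remark 1 deals with $A$. If $y\widetilde B=0$ with $y\ne0$, then $\ell(f)=yf(0)$ is a nonzero annihilator. □

### B. Parameter Intervals of One Sign

#### 1) Diagonalizable system matrices

**Theorem 2.** *Let $0\notin K$, and let $A$ be diagonalizable over $\mathbb C$. The system (1) is controllable if and only if $\operatorname{rank}(A)=n$ and every $s\in\mathbb C$ is regular.*

*Proof:* (Sufficiency) This is Proposition 2.

(Necessity) By Remark 1, all $\lambda_i$ are nonzero. If $s$ is not regular, there is a row vector $y\neq0$, supported on $\chi(s)$, with $y\widetilde B=0$. The functional

$$\ell(f)=\sum_{i\in\chi(s)}y_i\,f_i(s/\lambda_i) \tag{6}$$

satisfies $\ell(\beta^kJ^k)=s^ky$ for all $k\geq 0$. It is therefore a nonzero annihilator. □

**Remark 2 (Agreement with the original statement).** In [1, Theorem 2], the eigenvalues are real, $\operatorname{rank}(A)=n$, and $\operatorname{rank}(B)=m<n$. The states are reordered and the inputs changed so that $b_1,\dots,b_m$ form an identity matrix, which does not affect regularity. Condition (i) there says that $b_k\ne0$ for $k>m$. Given (i), condition (ii) says that the rows indexed by $\chi(s)$ are independent whenever $|\chi(s)|\ge2$ and $\chi(s)\not\subset\{1,\dots,m\}$. Independence is automatic when $\chi(s)\subset\{1,\dots,m\}$, and (i) covers the remaining singletons. So the two conditions together say exactly that every $s$ is regular.

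This completes the proof of the central theorem of [1].

#### 2) System matrices with Jordan blocks

For real eigenvalues, [1, Theorem 3] asserts that (1) is controllable exactly when two conditions hold. The rows of $\widetilde B$ in each Jordan block must be independent, and the system with $J$ replaced by $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ must be controllable. The second condition is not always necessary.

**Example 1 (Touching spectra).** Let $K=[1,2]$ and

$$A=\begin{bmatrix}1&1&0\\0&1&0\\0&0&2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&1\\1&0\end{bmatrix}.$$

Here $\chi(2)=\{1,2,3\}$, so the diagonal system is not controllable, by Theorem 2. For $A$ itself, the columns of the matrices $\beta^kA^kB$ span the functions

$$\eta(\beta)=\big(p(\beta)+\beta q'(\beta),\ q(\beta),\ p(2\beta)\big)^{\top},\qquad p,q\text{ polynomials}.$$

Given a continuous $f$ and $\varepsilon>0$, choose $q$ with $\|q-f_2\|_\infty<\varepsilon$ and $2q'(2)=f_1(2)-f_3(1)$. This is possible because adding $c(\beta/2)^N/N$ changes $2q'(2)$ by $c$, while it changes $q$ on $K$ by at most $|c|/N$.

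The function equal to $f_1(x)-xq'(x)$ on $[1,2]$ and to $f_3(x/2)$ on $[2,4]$ is then continuous. Choosing $p$ within $\varepsilon$ of it gives $\|\eta_i-f_i\|_\infty<\varepsilon$ for each $i$. The span is dense, so the system is controllable by Proposition 1. □

A controllable system can thus have an irregular point. The next result shows that it cannot have a segment of them.

**Proposition 3.** *If (1) is controllable, then only finitely many points are irregular.*

*Proof:* By Remark 1, all $\lambda_i$ are nonzero. If infinitely many points are irregular, two of them, $s_0\ne s_1$, have the same index set $\chi$. Take $y\ne0$, supported on $\chi$, with $y\widetilde B=0$. Put $\psi(z)=(z-s_0)^n(s_1-z)^n$ and define the continuous functional

$$\ell(f)=\sum_{i\in\chi}y_i\int_{s_0/\lambda_i}^{s_1/\lambda_i}e_i^{\top}J\,\psi(\beta J)\,f(\beta)\,d\beta .$$

Let $H_k$ be a polynomial with $H_k'(z)=z^k\psi(z)$. For $f=\beta^kJ^k$, the integrand is $\frac{d}{d\beta}\,e_i^\top H_k(\beta J)$.

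At the endpoint $\beta=s_r/\lambda_i$, the block of $\beta J-s_rI$ containing $i$ is nilpotent. Since $(z-s_r)^n$ divides $H_k(z)-H_k(s_r)$, we have $e_i^\top H_k(\beta J)=H_k(s_r)e_i^\top$ there. Hence

$$\ell(\beta^kJ^k)=\big[H_k(s_1)-H_k(s_0)\big]\,y,$$

and $\ell$ is an annihilator. It is nonzero because

$$H_0(s_1)-H_0(s_0)=(s_1-s_0)^{2n+1}\int_0^1t^n(1-t)^n\,dt\neq0 .$$

This contradicts Proposition 1. □

**Theorem 3.** *Let $0\notin K$ and $\operatorname{rank}(A)=n$. Consider the conditions:*

- *(i) the rows of $\widetilde B$ in each Jordan block are independent;*
- *(ii) every $s\in\mathbb C$ is regular.*

*Together they are sufficient for controllability, and (i) is necessary. Condition (ii) is necessary if no two of the segments $\sigma_i$ meet in exactly one point.*

When the eigenvalues and $P$ are real, Theorem 2 shows that (ii) is controllability of the diagonal system $(\Lambda,\widetilde B)$. These are therefore the conditions of [1, Theorem 3].

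*Proof:* (Sufficiency) This is Proposition 2.

(Necessity) If the rows indexed by a set $\chi$ are dependent, then every point of $S=\bigcap_{i\in\chi}\sigma_i$ is irregular. By Proposition 3, it suffices to show that $S$ is infinite.

If (i) fails, take $\chi$ to be the offending block. Then $S$ is one of the segments $\sigma_i$.

If (ii) fails at $s$, take $\chi=\chi(s)$. Since $s\neq0$, the segments indexed by $\chi$ all lie on the line through $0$ and $s$. So $S$ is the intersection of two of them, possibly equal. It contains $s$, and by hypothesis it is not a single point. □

We now remove the proviso. Call an index *terminal* if it is the last index of its Jordan block. Condition (ii) below is the classical eigenvector test [11], applied to finite subfamilies of the ensemble.

**Theorem 4.** *Let $0\notin K$. The system (1) is controllable if and only if $\operatorname{rank}(A)=n$ and*

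- *(i) only finitely many points are irregular;*
- *(ii) for every $s$, the rows $b_i$ with $i\in\chi(s)$ terminal are independent.*

*Proof:* (Sufficiency) Let $\ell$ be an annihilator, and let $E$ be the finite set of irregular points. Note that $0\notin E$. By Steps 1 and 2 of Proposition 2, $G$ extends holomorphically to $\mathbb C\setminus E$. By the Riesz representation theorem, $\ell(f)=\sum_i\int_Kf_i\,d\mu_i$ for complex measures $\mu_i$, and (2) becomes

$$G_i(z)=\sum_{j\preceq i}\int_K\frac{\beta^{\,i-j}\,d\mu_j(\beta)}{(z-\beta\lambda_i)^{i-j+1}}. \tag{7}$$

We show by induction along each block that $\mu_i$ is concentrated on $E/\lambda_i$. If this holds for the earlier indices of the block, the terms of (7) with $j<i$ are rational, with poles in $E$. The remaining term $\int_K(z-\beta\lambda_i)^{-1}d\mu_i$ therefore extends holomorphically to $\mathbb C\setminus E$. Stieltjes inversion (Appendix B), with $w=z/\lambda_i$, completes the induction.

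Thus $G$ is rational. Suppose that it has a pole at $s\in E$. Only the $G_i$ with $i\in\chi(s)$ can be singular there, and their principal parts are

$$\sum_{j\preceq i}\frac{(s/\lambda_i)^{i-j}\,\mu_j(\{s/\lambda_i\})}{(z-s)^{i-j+1}} .$$

Since $s\ne0$, once a pole appears in a block, its order rises by one at each later index of that block. The largest order $d$ is therefore attained only at terminal indices. Multiplying (4) by $(z-s)^d$ and letting $z\to s$ gives a nontrivial relation among the terminal rows indexed by $\chi(s)$, contrary to (ii). Hence $G$ is entire, and $\ell=0$ as in Step 3 of Proposition 2.

(Necessity) Remark 1 gives $\operatorname{rank}(A)=n$, and Proposition 3 gives (i). If (ii) fails at $s$, take $y\neq0$ with $y\widetilde B=0$, supported on the terminal indices in $\chi(s)$. For such indices $e_i^\top J^k=\lambda_i^ke_i^\top$, so (6) is again a nonzero annihilator. □

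## IV. Examples

**Example 2 (Overlapping real spectra).** Example 4 of [1] has $A=\operatorname{diag}(1,2,a)$, $K=[1,3]$, and rows $(1,0)$, $(0,1)$, $(1,2)$. Any two of these rows are independent, so the irregular points are those of $\sigma_1\cap\sigma_2\cap\sigma_3=[2,3]\cap aK$. By Theorem 2, the system is controllable exactly when $a\neq0$ and $a\notin[2/3,3]$.

**Example 3 (Resonant oscillators).** Let

$$A=\begin{bmatrix}R&I\\0&R\end{bmatrix},\qquad R=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=[\,e_1\ \ e_3\,].$$

In the coordinates $x_1+\mathrm ix_2$, $x_3+\mathrm ix_4$ and their conjugates, $A$ has Jordan blocks of size two at $\pm\mathrm i$. Each block has the rows $(1,0)$ and $(0,1)$. If $0\notin K$, the segments $\pm\mathrm iK$ are disjoint, so the system is controllable by Theorem 3. The same theorem shows that no single input suffices. If $0\in K$, Theorem 1 requires four inputs.

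## V. Conclusions

The rank condition of Li and Qi expresses the components of $G$ that might be singular at a point in terms of those that are not. This one step gives sufficiency in all three of their theorems, for real or complex eigenvalues, and explicit annihilators give the necessary conditions. Their first two theorems hold as stated. The third holds when no two spectral segments meet in exactly one point, and Theorem 4 replaces it in general.

## VI. Appendix

### A. Proof of Proposition 1

The states reachable from $X_0$ at time $T$ form the set $e^{T\beta A}X_0+\mathcal R_T$, where $\mathcal R_T$ is the real vector space of functions $\int_0^Te^{t\beta A}B\,U(T-t)\,dt$. On such a function, $\ell$ takes the value $\int_0^Th(t)U(T-t)\,dt$, where

$$h(t)=\ell(e^{t\beta A}B)=\sum_{k\ge0}\frac{t^k}{k!}\,\ell(\beta^kA^kB).$$

The interchanges are valid because the exponential series converges uniformly on $[0,T]\times K$. Testing with $U(T-t)=\operatorname{Re}h(t)^\top$ and $U(T-t)=\operatorname{Im}h(t)^\top$ shows that $\ell$ vanishes on $\mathcal R_T$ exactly when $h=0$ on $[0,T]$. This holds exactly when $\ell$ is an annihilator.

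A nonzero annihilator cannot vanish on all real functions. It therefore confines all the spaces $\mathcal R_T$ to one proper closed subspace of $C(K,\mathbb R^n)$, and controllability fails from $X_0=0$.

Conversely, if some $\mathcal R_T$ is not dense, the Hahn–Banach theorem gives a nonzero continuous real functional that vanishes on it. Its complex-linear extension is a nonzero annihilator. So if there is no such annihilator, $e^{T\beta A}X_0+\mathcal R_T$ is dense for every $X_0$ and every $T>0$. □

### B. Stieltjes Inversion

This classical fact is used only in Theorem 4.

*Let $\mu$ be a complex Borel measure on $K$, and let $F\subset\mathbb C$ be finite. If $g(w)=\int_K(w-\beta)^{-1}d\mu(\beta)$ agrees off $\mathbb R\cup F$ with a function continuous on $\mathbb C\setminus F$, then $\mu$ is concentrated on $F$.*

*Proof:* For $\varphi$ continuous with compact support in $\mathbb R\setminus F$, and $\delta>0$, Fubini's theorem gives

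$$\frac1{2\pi\mathrm i}\int_{\mathbb R}\varphi(x)\big[g(x-\mathrm i\delta)-g(x+\mathrm i\delta)\big]dx=\int_K\int_{\mathbb R}\frac{\delta\,\varphi(x)\,dx}{\pi\,[(x-\beta)^2+\delta^2]}\;d\mu(\beta).$$

As $\delta\downarrow0$, the left side tends to zero, by uniform continuity near the support of $\varphi$. The inner Poisson integral on the right tends uniformly to $\varphi(\beta)$. Hence $\int\varphi\,d\mu=0$ for every such $\varphi$. □
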